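# Discrete-Time Preventive and Reactive Cyber Defense Dynamics Is Globally Stable up to a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

*Abstract*—Zheng, Lu and Xu proved that continuous-time preventive and reactive cyber defense dynamics is globally stable for all parameter values, and they expected the same of the discrete-time model. The discrete-time map is not monotone, and an example of Ahn and Hassibi shows that it can oscillate. We find the exact network-independent boundary. Let $\alpha$ be the success probability of pull-based attacks and $\beta>0$ the cleaning probability. The discrete-time dynamics is globally stable (one stable equilibrium attracts all positive initial states) on every network and for every push-based attack probability if and only if $4\beta\le 3+\alpha$ and $\beta<1$. Sufficiency is part of a theorem that contains the continuous-time result and allows node-dependent parameters and correlated attack successes. When the inequality is strict, we show that convergence from positive states is either exponential or exactly of order $t^{-2^{1-\kappa}}$, where $\kappa$ counts critical components along a path. If also $\alpha>0$, we give an explicit error bound that does not depend on the network.

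*Index Terms*—Cybersecurity dynamics, discrete-time epidemic models, global stability, period doubling, convergence speed

## I. Introduction

Cybersecurity dynamics describes a network by the probabilities that its computers are compromised, and asks how attacks and defenses move these probabilities. In *preventive and reactive defense dynamics* [2], [3], a pull-based attack penetrates the preventive defense with probability $\alpha$, and a push-based attack from a compromised neighbor does so with probability $\gamma$. The reactive defense cleans a compromised computer with probability $\beta$.

The basic question is whether the dynamics settles at an equilibrium that is independent of the initial state. Zheng, Lu and Xu [1] showed that in continuous time it does, for all networks and parameters. The original model [2], [3] runs in discrete rounds, and [1] closes by anticipating that it too is globally stable.

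The continuous-time proofs rest on monotonicity. In discrete time monotonicity fails, for any fixed $\beta$ and $\gamma$, once some node has enough neighbors. Stability can fail as well: Ahn and Hassibi [4], [5] found oscillations at $\alpha=0$, $\beta=\gamma=0.9$. The problem is therefore to find the parameters for which the theorem of [1] survives on all networks.

**Our contributions.** First, we solve this problem in the $(\alpha,\beta)$ plane. The discrete-time dynamics is globally stable for all networks and all $\gamma$ exactly when
$$4\beta\le 3+\alpha\quad\text{and}\quad\beta<1$$
(Corollary 1). Without pull-based attacks, the threshold is $\beta=3/4$. The positive half, Theorem 4, covers every step size $h\in[0,1]$ under the node-by-node conditions $h(4\beta_v-\alpha_v)\le3$ and $h\beta_v<1$. Its case $h=0$ contains the stability theorem of [1]. It allows any correlation among the successes of the push-based attacks on a node.

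Second, under the strict inequality, we determine the convergence speed from positive initial states on every directed network (Theorem 5). No exceptional set of parameters is excluded, and the polynomial rates have exact exponents.

Third, if the inequality is strict and every node is exposed to pull-based attacks, we bound the discrete-time error by an explicit, exponentially decaying function (Theorem 6). The bound does not involve the network, its size, or $\gamma$.

Section II gives the model and Section III the background. Section IV contains the new results, and Section V shows that the threshold is sharp. Section VI discusses related work and Section VII concludes. Theorems 4–6 are proved in the Appendix.

## II. Modeling the Dynamics in Discrete and Continuous Time

The attack structure is a directed graph $G=(V,E)$ without loops, where $V=\{1,\dots,n\}$. Let $N_v=\{u:(u,v)\in E\}$. Node $v$ is compromised at time $t$ with probability $i_v(t)$, and has parameters $\alpha_v\in[0,1]$ and $\beta_v\in(0,1]$.

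Let $B_v\subseteq N_v$ be the random set of neighbors whose attack on $v$ would succeed in a given round. Its distribution is arbitrary, subject to $\gamma_{uv}:=\Pr(u\in B_v)>0$ for $u\in N_v$. In state $x\in[0,1]^n$, a secure node $v$ is compromised with probability
$$\theta_v(x)=1-(1-\alpha_v)q_v(x),\qquad q_v(x)=\mathbb E\prod_{u\in B_v}(1-x_u).$$
Independent attacks give $q_v(x)=\prod_{u\in N_v}(1-\gamma_{uv}x_u)$, as in [1]–[3]. Put
$$f_v(x)=-\beta_vx_v+(1-x_v)\theta_v(x).$$
For a step size $h\in[0,1]$, the dynamics on $[0,1]^n$ is
$$i(t+1)=i(t)+hf(i(t))\quad(h>0),\qquad\qquad \frac{di}{dt}=f(i)\quad(h=0).\tag{1}$$
Thus $h=1$ is the discrete-time model of [2], [3], and $h=0$ is the model of [1].

*Definition 1:* System (1) is *globally stable* if it has a Lyapunov stable equilibrium that attracts every trajectory with $i(0)\in(0,1]^n$.

**Discussion of the assumptions.** Some positivity of $i(0)$ is needed, because $0$ is an equilibrium when all $\alpha_v$ vanish. As in [1], the parameters are constant and the model is a mean-field model. We allow dependence among attack successes, but not among the states of the neighbors.

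**Notation.** Vectors are compared entrywise, and $x\gg y$ means that all the inequalities are strict. We write
$$c_v=1-\beta_v,\qquad \varepsilon_v=1-\alpha_v,$$
and drop the subscript when the node is fixed. The inequality $4\beta\le3+\alpha$ then reads $\varepsilon\le4c$. The matrix $\Gamma$ has $(v,u)$ entry $\gamma_{uv}$ if $u\in N_v$, and $0$ otherwise. The spectral radius of the adjacency matrix $A$ of $G$ is $\lambda_{A,1}$.

## III. Preliminaries

### A. Algebraic Graph Theory

A *component* is a strongly connected component of $G$. For a component $C$, let $\Gamma_C$ be the corresponding principal submatrix of $\Gamma$. By the Perron–Frobenius theorem, the eigenvalue $\lambda_C$ of $\Gamma_C-\operatorname{diag}(\beta_v)_{v\in C}$ with largest real part is real, and it has right and left eigenvectors $\xi,\zeta\gg0$. We also use that a matrix $J$ has spectral radius below $1$ if $|J|w\ll w$ for some $w\gg0$, where $|J|$ is the entrywise absolute value.

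Let $P$ be the set of nodes reachable, by a path of length zero or more, from a node with $\alpha_v>0$ or from a component with $\lambda_C>0$. Let $Z=V\setminus P$. No arc enters $Z$ from $P$.

A component $C\subseteq Z$ is *critical* if $\lambda_C=0$. Let $\kappa$ be the largest number of critical components met by one directed path.

### B. Cooperative Dynamical Systems

*Theorem 1 ([9, Ch. 3]):* Let $f$ be smooth, with $\partial f_v/\partial x_u\ge0$ on $[0,1]^n$ for $u\ne v$, and let its flow leave $[0,1]^n$ forward invariant. Then the flow preserves order. If $f(x)\ge0$ (respectively $f(x)\le0$), the trajectory from $x$ is nondecreasing (respectively nonincreasing) and converges to an equilibrium.

### C. Previous Results

The following results are recalled for comparison. Our proofs do not use them.

*Theorem 2 ([1]):* For $h=0$ and independent attacks, system (1) is globally stable. With node-independent parameters, convergence is polynomial if $\alpha=0$ and $\lambda_{A,1}=\beta/\gamma$. Otherwise it is exponential, outside a parameter set of measure zero.

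*Theorem 3 ([4], [5, Sec. 2.5]):* Let $h=1$ and $\alpha=0$, with independent attacks and node-independent $\beta,\gamma$. Let $G$ be connected and undirected, with $\lambda_{A,1}>\beta/\gamma$. There is a unique nonzero equilibrium. It attracts all nonzero states if all partial derivatives of the update map are nonnegative. It is unstable on the three-node path with $\beta=\gamma=0.9$.

The partial derivatives are nonnegative on the whole cube only if $\beta\le(1-\gamma)^{|N_v|}$ for all $v$. Another sufficient condition for $h=1$, from [3], is that $H+\gamma(1-\alpha)A$ have spectral radius below $1$, where $H$ is a nonnegative diagonal matrix determined by the equilibrium. For fixed $\alpha<1$, $\beta$ and $\gamma$, both conditions fail on regular graphs of large degree.

## IV. New Results

### A. Preparation

The case $0<h<1$ reduces to $h=1$. Indeed,
$$1-h\theta_v=(1-h\alpha_v)\left[\frac{1-h}{1-h\alpha_v}+\frac{h\varepsilon_v}{1-h\alpha_v}\,q_v\right].$$
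So a step of size $h$ is a full step with parameters $h\alpha_v$ and $h\beta_v$, in which $B_v$ is replaced by $\emptyset$ with probability $(1-h)/(1-h\alpha_v)$. This leaves the equilibria, $Z$ and $\kappa$ unchanged. (Arcs into a node with $\alpha_v=1$ have no effect and may be ignored.)

The functions $\theta_v$ are nondecreasing. For $u\in N_v$ and $\sigma\in[0,1]$, they satisfy
$$\max\{\alpha_v,\gamma_{uv}x_u\}\le\theta_v(x)\le\alpha_v+(\Gamma x)_v,\qquad\theta_v(\sigma x)\ge\sigma\theta_v(x).\tag{2}$$
The upper bound is the union bound. The last inequality holds because each product $\prod(1-\sigma x_u)$ is convex in $\sigma$.

*Lemma 1:* There is a greatest equilibrium $i^*$, and $0<i_v^*<1$ for $v\in P$.

*Proof:* The equilibria are the fixed points of the nondecreasing map $\Phi_v=\theta_v/(\beta_v+\theta_v)<1$. By Tarski's fixed point theorem, there is a greatest one, and it dominates every $x$ with $x\le\Phi(x)$, that is, with $f(x)\ge0$.

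If $\alpha_v>0$, then $i_v^*>0$. If $\alpha$ vanishes on $C$ and $\lambda_C>0$, extend $\xi$ by zero. Then $f_v(\sigma\xi)=\sigma\lambda_C\xi_v+O(\sigma^2)$ on $C$, and $f_v(\sigma\xi)\ge0$ elsewhere. Hence $i^*\ge\sigma\xi$ for small $\sigma>0$. Positivity propagates along arcs by (2). ∎

We measure the range of an oscillation as follows. The *spread* of an interval $[Y,X]=[m-d,m+d]\subseteq[0,1]$ is $d/\min\{m,1-m\}$, and it is $0$ if $d=0$. For $\rho\in(0,1)$, the spread is at most $\rho$ exactly when
$$X\le RY\quad\text{and}\quad1-Y\le R(1-X),\qquad\text{where }R=\frac{1+\rho}{1-\rho}.\tag{3}$$
In particular, spread is monotone under inclusion. For intervals in $(0,1)$, spread below $\rho$ corresponds to strict inequalities in (3).

The next lemma bounds the oscillation that reaches a node from any number of neighbors.

*Lemma 2:* Let $\rho\in(0,1)$, and let each interval $[Y_u,X_u]$, $u\in V$, have spread at most $\rho$. Write $\theta_v(X)=a+r$ and $\theta_v(Y)=a-r$. Then
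$$r\le\rho\min\left\{a-\alpha_v,\ \ \frac{\varepsilon_v}{2},\ \ 1-a+\frac{\varepsilon_v(1-\rho^2)}{4}\right\}.$$

*Proof:* Put $p=(1+\rho)/2$ and $\bar p=(1-\rho)/2$. The pairs $(m,d)$ with $0\le d\le\rho\min\{m,1-m\}$ form the triangle with vertices $(0,0)$, $(1,0)$ and $(1/2,\rho/2)$. So each pair $(1-X_u,1-Y_u)$ is a convex combination of $(1,1)$, $(0,0)$ and $(\bar p,p)$.

Multiply these pairs coordinatewise over $u\in B_v$, expand, and take the expectation. This shows that $(\mu-\tau,\mu+\tau):=(q_v(X),q_v(Y))$ is a convex combination of $(0,0)$ and the points $(\bar p^k,p^k)$, $k\ge0$. We claim that
$$\tau\le\rho(1-\mu),\qquad\tau\le\rho/2,\qquad\tau\le\rho(\mu+p\bar p).\tag{4}$$
These inequalities are affine, so it suffices to check them at the listed points. They are clear at $(0,0)$ and $(1,1)$. For $k\ge1$,
$$2\tau=p^k-\bar p^k=\rho\sum_{j=0}^{k-1}p^j\bar p^{\,k-1-j}\le\rho(p+\bar p)^{k-1}=\rho,$$
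and $\mu\le1/2$. This gives the first two. The third follows from
$$\tau-\rho\mu=p\bar p\,(p^{k-1}-\bar p^{\,k-1})\le\rho\,p\bar p.$$
Finally, multiply (4) by $\varepsilon_v$, and use $r=\varepsilon_v\tau$, $a=1-\varepsilon_v\mu$ and $p\bar p=(1-\rho^2)/4$. ∎

For $h=1$, a node with input $\theta$ is updated by
$$\varphi_\theta(y)=cy+\theta(1-y).$$
This map is nondecreasing in $\theta$. Its slope in $y$ is $c-\theta$, which has absolute value at most $\max\{\beta,c\}$. The next lemma shows that the node damps the oscillation it receives.

*Lemma 3:* Let $\beta,\rho\in(0,1)$. Let $\theta^\pm=a\pm r$ satisfy $0<\theta^-\le\theta^+\le1$, and put $b=1+c-a$. Suppose that
$$r\le\rho\min\{a,2c,1/2\}\quad\text{and}\quad r<\rho b.$$
Then there is a closed interval $I\subset(0,1)$ of spread less than $\rho$ such that $\varphi_\theta(I)\subseteq I$ for all $\theta\in[\theta^-,\theta^+]$.

*Proof:* We first note that
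$$ab\ge\beta\min\{a,b,2c\},\quad\text{with strict inequality if }\min\{a,b\}<2c.\tag{5}$$
Indeed, $a,b>0$ and $a+b=\beta+2c$. If $\min\{a,b\}<2c$, then $\max\{a,b\}>\beta$. Otherwise $(a-2c)(b-2c)\ge0$, which says that $ab\ge2c\beta$.

Let $R$ be as in (3). Since $r\le\rho a$, we have $\theta^+\le R\theta^-$. It suffices to find $I=[Y,X]$ of spread less than $\rho$ on which $\varphi_{\theta^-}\ge Y$ and $\varphi_{\theta^+}\le X$.

*Case 1: $\theta^+\le c$.* Both maps are nondecreasing. Take their fixed points $Y=\theta^-/(\beta+\theta^-)$ and $X=\theta^+/(\beta+\theta^+)$. The ratios $X/Y$ and $(1-Y)/(1-X)$ have product $\theta^+/\theta^-\le R$. They are both equal to $1$ or both greater than $1$. Hence both are less than $R$.

*Case 2: $\theta^-<c<\theta^+$.* Now $\varphi_{\theta^-}$ increases and $\varphi_{\theta^+}$ decreases. Take
$$Y=\frac{\theta^-}{\beta+\theta^-},\qquad X=\varphi_{\theta^+}(Y)=\frac{c\theta^-+\beta\theta^+}{\beta+\theta^-}\ge Y.$$
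Then
$$\frac XY=c+\beta\frac{\theta^+}{\theta^-}<R,\qquad\frac{1-Y}{1-X}=\frac1{1-2r}\le\frac1{1-\rho}<R.$$

*Case 3: $c\le\theta^-$.* Both maps are nonincreasing, so it suffices that $\varphi_{\theta^+}(Y)=X$ and $\varphi_{\theta^-}(X)=Y$. For $I=[m-d,m+d]$, these equations read $(\beta+a)m=a+rd$ and $bd=r(1-m)$. With $D=ab+\beta b+r^2$, they are solved by
$$m=\frac{ab+r^2}{D},\qquad1-m=\frac{\beta b}{D},\qquad d=\frac{\beta r}{D}.$$
Thus $d/(1-m)=r/b<\rho$. By (5) and the hypotheses, $\beta r\le\rho ab$. Hence $d/m=\beta r/(ab+r^2)<\rho$, whether or not $r=0$. ∎

### B. Global Stability and Convergence Speed

*1) Global Stability:* The bounds of Lemma 2 imply the inequalities required by Lemma 3 when $\varepsilon\le4c$. This leads to the main result.

*Theorem 4:* Let $h\in[0,1]$, and suppose that
$$h(4\beta_v-\alpha_v)\le3\quad\text{and}\quad h\beta_v<1\qquad\text{for all }v\in V.\tag{6}$$
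Then system (1) is globally stable for every $G$ and all distributions of the sets $B_v$. The attracting equilibrium is $i^*$, which vanishes exactly on $Z$.

Moreover, every trajectory in $[0,1]^n$ converges to an equilibrium. The limit is $i^*$ whenever each node is reachable from a node $u$ with $\alpha_u>0$ or $i_u(0)>0$.

**Remark.** For $h\le3/4$, condition (6) holds in the entire parameter universe. For $h=1$, it holds whenever all $\beta_v\le3/4$, however strong the attacks are.

*2) Convergence Speed:* Away from the boundary of (6), only critical components can slow the dynamics down.

*Theorem 5:* Let $h\in[0,1]$ and $i(0)\gg0$, and suppose that $h(4\beta_v-\alpha_v)<3$ for all $v$.

1) If $\kappa=0$, then $i(t)\to i^*$ exponentially fast.
2) If $\kappa\ge1$, then $\|i(t)-i^*\|=\Theta\big(t^{-2^{1-\kappa}}\big)$ as $t\to\infty$.

**Remark.** Take node-independent parameters. If $\alpha>0$, then $Z=\emptyset$ and $\kappa=0$, so the exceptional set in Theorem 2 is empty. If $\alpha=0$, then $\kappa\ge1$ exactly when some component has adjacency spectral radius $\beta/\gamma$ and cannot be reached from a component with a larger one.

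### C. Bounding the Equilibrium

The next result encloses $i^*$ in an explicit box around any trajectory. The number of iterations needed to compute $i^*$ to a given accuracy is therefore bounded independently of the network.

*Theorem 6:* Let $h=1$ and $\delta>0$, and suppose that
$$\min\{\alpha_v,\ \beta_v,\ (3+\alpha_v-4\beta_v)/4\}\ge\delta\qquad\text{for all }v.$$
Put $T=\lceil\delta^{-1}\ln(8/\delta^3)\rceil$. Then, for every $i(0)\in[0,1]^n$ and $t\ge2$,
$$\max_{v\in V}|i_v(t)-i_v^*|\le(1-\delta/4)^{\lfloor(t-2)/T\rfloor}.$$

## V. Sharpness of the Threshold

In this section $h=1$, and $\alpha,\beta$ are node-independent. We test the results on networks where the oscillation can be computed exactly.

*Theorem 7:* Suppose that $4\beta>3+\alpha$. Let $G$ be an undirected even cycle, and let $\gamma=1$. Then system (1) has an unstable equilibrium in $(0,1)^n$. It also has a trajectory of period two, on which each node alternates between the values
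$$\frac12\left(1\pm\sqrt{\frac{4\beta-3-\alpha}{1-\alpha}}\right).$$
The same holds on the complete bipartite graph $K_{k,k}$, $k\ge2$, when $B_v$ is a uniformly random pair of neighbors.

*Proof:* In both cases, the states that are constant on each side of the bipartition form an invariant set. On it, the probabilities $s,s'$ of being secure evolve by
$$s\mapsto\beta(1-s)+\varepsilon s(s')^2,\qquad s'\mapsto\beta(1-s')+\varepsilon s's^2.\tag{7}$$
The two displayed values satisfy $s+s'=1$ and $\varepsilon ss'=c$. So (7) sends $s$ to $\beta s'+cs'=s'$, and likewise $s'$ to $s$.

Equilibria with $s=s'$ are the roots of $\psi(s)=\beta-(1+\beta)s+\varepsilon s^3$. We have $\psi(1/2)=(\varepsilon-4c)/8>0$ and $\psi(1)=-\alpha$. If $\alpha=0$, then $\psi'(1)=2-\beta>0$. In either case $\psi$ is negative just below $1$, so it has a root $s_*\in(1/2,1)$.

The map (7) multiplies $s-s'$ by $-(\beta+\varepsilon ss')$. Its Jacobian at $(s_*,s_*)$ therefore has the eigenvalue $-(\beta+\varepsilon s_*^2)<-(\beta+c)=-1$, and this equilibrium is unstable. ∎

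If $\alpha=\beta=1$, then $i_v(t+1)=1-i_v(t)$ on every network. Together with Theorems 4 and 7, this gives the classification.

*Corollary 1:* Let $\alpha\in[0,1]$ and $\beta\in(0,1]$. The discrete-time model with independent attacks is globally stable for every $G$ and every $\gamma\in(0,1]$ if and only if $4\beta\le3+\alpha$ and $\beta<1$.

**Correlated attacks.** The example on $K_{k,k}$ has $\gamma_{uv}=2/k$. So once attack successes may be correlated, no positive upper bound on the $\gamma_{uv}$ enlarges the stable region.

**The boundary.** Theorem 5 needs the strict inequality. Let $4\beta=3+\alpha$ and $\alpha<1$ in (7). Then $\kappa=0$, and trajectories from positive states converge to $s=s'=1/2$, where $\beta+\varepsilon ss'=1$. If a trajectory with $s\ne s'$ converged exponentially, the product of the positive factors $\beta+\varepsilon s(t)s'(t)$ would have a nonzero limit. Then $s-s'$ could not tend to zero.

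## VI. Related Work

The closest works are [1] and [3]–[5], described in Section III-C. The existence of oscillations is due to [4], [5]. These authors also prove local stability with high probability on certain random graphs of growing degree, and global stability for a different, monotone model that permits reinfection within a round. Liu, Cui, Li and Buss [6] prove global stability of the additive discrete-time model on strongly connected graphs under $h(\beta_v+\sum_u\gamma_{uv})\le1$, which also makes the map monotone. We know of no earlier global result for the discrete-time model of [2], [3] that covers an open set of $(\alpha,\beta)$ for all $G$ and $\gamma$.

In continuous time, Lin, Lu and Xu [7] extend [1] to a general class of transition rates and characterize the convergence speed. Han, Lu and Xu [8] treat ergodic time-dependent parameters. We include $h=0$ to show that the result of [1] is a special case of ours, and our contribution lies in $h>0$. The exponents in Theorem 5 are those known for the survival probabilities of decomposable critical branching processes [10].

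Two ingredients of the proof are classical. One is to enclose a non-monotone map between upper and lower envelopes; see [11]. The other is to compare states by ratios, as in Thompson's metric [12]. Condition (3) applies this comparison to the compromised and the secure probabilities at once. The new steps are Lemmas 2 and 3, which produce the sharp threshold.

## VII. Conclusion

We have determined exactly the pairs $(\alpha,\beta)$ for which the global stability theorem of [1] carries over to the discrete-time model on all networks and for all $\gamma$. Two boundaries remain open. One is the exact region for independent attacks with a fixed $\gamma<1$. The other is the exact region for $3/4<h<1$, where we have shown only that (6) is sufficient.

## Appendix

By Section IV-A, it suffices to treat $h=1$ and $h=0$. For $h=1$, the update map is $F_v(x)=c_vx_v+(1-x_v)\theta_v(x)$.

### Proof of Theorem 4

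First let $h=1$, so that $c_v>0$ and $\varepsilon_v\le4c_v$.

*Step 1: an invariant box.* Fix $0<\sigma\le\min_vc_v$, and let $\mathcal B=\{x\in[0,1]^n:x\ge\sigma i^*\}$. For $x\in\mathcal B$, (2) gives
$$F_v(x)\ge c_vx_v+(1-x_v)\,\sigma\theta_v(i^*).$$
The right side is affine in $x_v$. At $x_v=1$ it equals $c_v\ge\sigma i_v^*$. At $x_v=\sigma i_v^*$ it is at least $\sigma F_v(i^*)=\sigma i_v^*$. Hence $F(\mathcal B)\subseteq\mathcal B$.

The nested compact sets $F^t(\mathcal B)$ have an intersection $\mathcal K$ that contains $i^*$ and satisfies $F(\mathcal K)=\mathcal K$. Let $X_v$ and $Y_v$ be the maximum and minimum of $x_v$ on $\mathcal K$. We show that $X=Y$.

*Step 2: $X$ vanishes on $Z$.* We claim that $X_v>0$ implies $\theta_v(X)>\beta_vX_v$. Otherwise, every $x\in\mathcal K$ would satisfy
$$F_v(x)\le c_vx_v+(1-x_v)\beta_vX_v<X_v.$$
The strict inequality follows from $\beta_v<1$ if $x_v=0$, and from $1-x_v<1$ if $x_v>0$. This contradicts $F(\mathcal K)=\mathcal K$.

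Suppose that $X$ does not vanish on $Z$. Choose a component $C\subseteq Z$ with $X_C\ne0$ that comes first in a topological order. Then $X$ vanishes on the in-neighbors of $C$ outside $C$. By the claim and (2), $(\Gamma_CX_C)_v\ge\beta_vX_v$ for all $v\in C$, with at least one strict inequality. Multiplying by the left eigenvector $\zeta$ gives $\lambda_C>0$, contrary to $C\subseteq Z$.

*Step 3: $X=Y$ on $P$.* For $v\in P$, we have $Y_v\ge\sigma i_v^*>0$. Also $1-F_v(x)\ge\beta_vx_v\ge\beta_vY_v$ on $\mathcal K$, so $X_v<1$. Hence the largest spread $\rho$ of the intervals $[Y_v,X_v]$, $v\in V$, is less than $1$.

Suppose that $\rho>0$, and let $v\in P$ attain it. Put $\theta^+=\theta_v(X)$ and $\theta^-=\theta_v(Y)\ge\sigma\theta_v(i^*)>0$. Since
$$\varepsilon/2\le\min\{2c,1/2\},\qquad\varepsilon(1-\rho^2)/4<c,$$
Lemma 2 supplies the hypotheses of Lemma 3. Let $I$ be the resulting interval. For $x\in\mathcal K$, we have $\theta_v(x)\in[\theta^-,\theta^+]$, and so
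$$\operatorname{dist}(F_v(x),I)\le\max\{\beta,c\}\operatorname{dist}(x_v,I).$$
Take the maximum over $\mathcal K$. Since $F(\mathcal K)=\mathcal K$ and $\max\{\beta,c\}<1$, we get $[Y_v,X_v]\subseteq I$. But $I$ has spread less than $\rho$, a contradiction.

Thus $\mathcal K=\{i^*\}$, and $F^t\to i^*$ uniformly on $\mathcal B$. The set $\mathcal B$ is a neighborhood of $i^*$ in the cube, so uniform convergence and continuity give Lyapunov stability. Every $i(0)\gg0$ lies in $\mathcal B$ when $\sigma$ is small.

*Step 4: continuous time.* Let $h=0$ and $\sigma\le1/2$. The system with $h=1/2$ satisfies (6) and has the same equilibria. So $i^*$ is the only equilibrium in $\mathcal B$. We have $f(\sigma i^*)\ge0$ by (2), and $f(1,\dots,1)\le0$. By Theorem 1, the trajectories from these two points stay in $\mathcal B$, converge to $i^*$, and enclose every trajectory from $\mathcal B$. Convergence is again uniform on $\mathcal B$, which gives global stability.

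*Step 5: other initial states.* Let $V'$ be the set of nodes reachable from $\{u:\alpha_u>0\text{ or }i_u(0)>0\}$. The trajectory vanishes outside $V'$ at all times. A positive coordinate stays positive, and (2) passes positivity along arcs, so the trajectory is positive on $V'$ for $t\ge n$. Apply the preceding steps to the network on $V'$, with the sets $B_v\cap V'$. ∎

### Proof of Theorem 5

The hypothesis implies (6), so $i(t)\to i^*$. Let $\Delta$ denote the forward difference if $h=1$, and the right derivative if $h=0$. The letters $\delta$ and $L$ denote small and large positive constants, which may change from line to line.

*Step 1: the nodes of $P$.* Let $h=1$, $J=DF(i^*)$ and $w_u=\min\{i_u^*,1-i_u^*\}$. Fix $v\in P$, and put
$$a=\theta_v(i^*)>0,\qquad b=1+c-a,\qquad U=\sum_u\frac{\partial\theta_v}{\partial x_u}(i^*)\,w_u.$$
Apply Lemma 2 to the intervals $[i_u^*-\rho w_u,\,i_u^*+\rho w_u]$, divide by $\rho$, and let $\rho\to0$. Since $\varepsilon<4c$, we obtain $U\le a$, $U<2c$ and $U<b$. By (5), also $\beta U<ab$. Hence
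$$U\max\{1,\beta/a\}<\min\{\beta+a,b\}=1-|c-a|.$$
From $i_v^*=a/(\beta+a)$ we get $1-i_v^*=w_v\max\{1,\beta/a\}$. Therefore
$$(|J|w)_v=|c-a|\,w_v+(1-i_v^*)U<w_v.$$
So the $P\times P$ block of $J$ has spectral radius below $1$. For $h=0$, apply this to the step size $1/2$. It follows that the eigenvalues of the $P\times P$ block of $Df(i^*)$ have negative real parts.

In both cases, $e=i_P-i_P^*$ satisfies $\Delta\|e\|\le-\delta\|e\|+L\|i_Z\|$ for large $t$, in a suitable norm. Thus $e$ decays exponentially if $i_Z$ does, and $e=O(t^{-s})$ if $i_Z=O(t^{-s})$. It remains to find the rate on $Z$.

*Step 2: the claim on $Z$.* For a component $C\subseteq Z$, let $k(C)$ be the largest number of critical components on a path ending in $C$. The components with $k(C)=0$ form an autonomous subsystem. Its linearization at $0$ is block triangular with all $\lambda_C<0$, and for $h=1$ its diagonal blocks are nonnegative with spectral radii $1+\lambda_C$. So this subsystem decays exponentially, which proves part 1).

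For part 2), we show by induction along a topological order that
$$i_v(t)=\Theta\big(t^{-2^{1-k(C)}}\big)\qquad\text{for }v\in C\text{ with }k(C)\ge1.\tag{8}$$
Let $\omega(t)$ be the sum of $i_u(t)$ over the in-neighbors $u\notin C$ of $C$. Let $j$ be the largest value of $k$ on their components, with $j=0$ if there are none, and put $s=2^{1-j}\le2$. By induction, $\omega=O(t^{-s})$, and $\omega=\Theta(t^{-s})$ if $j\ge1$. We have $k(C)=j+1$ if $C$ is critical, and $k(C)=j$ otherwise.

*Step 3: upper bounds.* Put $y=\max_{v\in C}i_v/\xi_v$. By (2), for $v\in C$,
$$f_v(i)\le-\beta_vi_v+(1-i_v)(\beta_v+\lambda_C)\xi_vy+\omega.$$
For $h=0$, evaluate this at the nodes where $i_v=\xi_vy$. For $h=1$, add $i_v$ to both sides. The right side is then increasing in $i_v$ for fixed small $y$, so we may replace $i_v$ by $\xi_vy$. In both cases, for large $t$,
$$\Delta y\le\lambda_Cy-\min_{v\in C}\{(\beta_v+\lambda_C)\xi_v\}\,y^2+Lt^{-s}.$$
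The minimum is nonnegative because $\Gamma_C\xi\ge0$. If $\lambda_C<0$, it follows that $y=O(t^{-s})$.

If $\lambda_C=0$, we have $\Delta y\le-\delta y^2+Lt^{-s}$. Fix $y_0>0$ so that $y-\delta y^2$ is increasing on $[0,y_0]$, and put $\bar y=y_0(t_0/t)^{s/2}$. For large $t_0$, we have $y(t_0)\le y_0$ and
$$\Delta\bar y\ge-\bar y/t\ge-\delta\bar y^2+Lt^{-s}\qquad(t\ge t_0),$$
because $t\bar y\ge t_0y_0$ and $\bar y^2=y_0^2t_0^st^{-s}$. By comparison, $y\le\bar y=O(t^{-s/2})$.

*Step 4: lower bounds.* For an arc $(u,v)$ in $Z$ and large $t$, (2) gives $\Delta i_v\ge-\beta_vi_v+\gamma_{uv}i_u/2$. Also $\Delta i_u\ge-\beta_ui_u$. Hence $i_v(t+1)\ge\delta\,(i_v(t)+i_u(t))$, directly for $h=1$ and by integration for $h=0$. Iterating, for large $t$,
$$i_v(t+n)\ge\delta\,i_u(t)\quad\text{whenever }v\in Z\text{ is reachable from }u.\tag{9}$$
If $\lambda_C<0$, then $j\ge1$, and (9) transfers the lower bound on $\omega$ to every node of $C$.

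If $\lambda_C=0$, put $z=\zeta^\top i_C>0$. For $v\in C$, we have $f_v(i)=-\beta_vi_v+(\Gamma i)_v+O((z+\omega)^2)$. Multiplying by $\zeta$ and using $\omega\to0$, we get
$$\Delta z\ge-Lz^2+\delta\omega\qquad\text{for large }t.$$
For small $z_0>0$, the function $\underline z=z_0t^{-s/2}$ satisfies the reverse inequality. Indeed, if $j\ge1$, then $\Delta\underline z\le0\le-L\underline z^2+\delta\omega$. If $j=0$, then $\Delta\underline z\le-z_0/(2t^2)\le-L\underline z^2$.

The map $z\mapsto z-Lz^2$ is increasing near $0$. Starting at a large time and taking $z_0$ small enough, comparison gives $z\ge\underline z$. By (9), every node of $C$ satisfies $i_v(t)\ge\delta t^{-s/2}$ for large $t$.

This proves (8). Since $\max_Ck(C)=\kappa$, part 2) follows from Step 1. ∎

### Proof of Theorem 6

The hypothesis gives $c_v\ge c_v-\varepsilon_v/4\ge\delta$, so $\max\{\beta_v,c_v\}\le1-\delta$ and $\delta\le1/2$. For $t\ge1$, we have $i_v(t)\ge\min\{c_v,\alpha_v\}\ge\delta$. For $t\ge2$, we have $1-i_v(t)\ge\beta_vi_v(t-1)\ge\delta^2$. The same bounds hold for $i^*$.

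Put $t_k=2+kT$ and $\rho_k=(1-2\delta^2)(1-\delta/4)^k$. We prove by induction that, for each $v$, some interval of spread at most $\rho_k$ contains $i_v^*$ and all $i_v(t)$ with $t\ge t_k$. This suffices, because the length of an interval is at most its spread. For $k=0$, take $[\delta^2,1-\delta^2]$.

Given the intervals for $k$, fix $v$ and apply Lemma 2 with $\rho=\rho_k$. Since $a\le1$ and $b=1+c-a<2$,
$$a-\alpha\le(1-\delta)a,\qquad\frac\varepsilon2\le(1-\delta)\min\{2c,\tfrac12\},\qquad1-a+\frac\varepsilon4\le b-\delta<(1-\tfrac\delta2)b.$$
Also $\theta^-\ge\alpha>0$. So Lemma 3 applies with $(1-\delta/2)\rho_k$ in place of $\rho$.

The resulting interval $I$ contains $i_v^*$, which is the fixed point of the contraction $\varphi_{\theta_v(i^*)}$. Its midpoint $m$ therefore satisfies $\min\{m,1-m\}\ge\delta^2/2$. Moreover, $\operatorname{dist}(i_v(t_k),I)\le|i_v(t_k)-i_v^*|\le\rho_k$. Hence, for $t\ge t_{k+1}$,
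$$\operatorname{dist}(i_v(t),I)\le(1-\delta)^T\rho_k\le\delta^3\rho_k/8.$$
Enlarge $I$ by $\delta^3\rho_k/8$ at both ends. The new half-length, divided by $\min\{m,1-m\}$, is at most
$$(1-\delta/2)\rho_k+\delta\rho_k/4=\rho_{k+1}<1.$$
So the enlarged interval lies in $(0,1)$ and has spread at most $\rho_{k+1}$. This completes the induction. ∎
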